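# Self-Calibrating LMS in Sensor Networks with Noisy Input Data: Minimax Error with Few Samples per Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a network can estimate a common parameter vector from noisy regressors when each node has its own unknown input covariance, input noise variance and output noise variance. There are $N$ nodes, $T$ independent Gaussian samples per node and $M\ge2$ parameters. The input noise is white, all noise variances are at most $\sigma^2\le1$, and the input eigenvalues and the parameter norm are of order one. Let $\Delta$ be a lower bound on the diversity of the input covariances. We prove that the minimax mean-square deviation is, up to constants,

$$
\frac{\sigma^2M}{NT}+\min\Big\{\sigma^4,\ \frac{\sigma^2}{NT\Delta^2}+\frac{\sigma^2M}{NT(T-1)\Delta^4}\Big\},
$$

provided that $NT$ exceeds $M$ by a squared logarithmic factor and $T$ is at most polynomial in $NM$. With one sample per node, the worst-case bias therefore cannot be removed, however large the network. With two samples per node and constant diversity, the rate is the same as if all noise variances were known. The rate is attained, without knowledge of $\Delta$, by four bias-compensated least-mean-square (LMS) recursions and a scalar search.

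## I. Introduction

Noise in the regression data biases the estimates of an adaptive network, and averaging over more nodes does not reduce this bias. The usual remedies rely on calibration. Distributed total least-squares needs the ratio of input to output noise power [2], and bias-compensated recursive least-squares needs the input noise covariance [3]. Abdolee and Champagne [1] developed bias-compensated LMS strategies and analyzed them for known input noise variances. They also proposed an on-line variance estimator, which presumes that the output noise is negligible.

Some side information is unavoidable for a single node, since the Gaussian errors-in-variables model is not identifiable [4]. Heterogeneous data can supply it. This idea goes back to Wald's grouping method [5]. It also underlies the Frisch scheme with several data sets [6], the clustering method of Markovsky, Kukush and Van Huffel [7], and identification through heteroskedasticity [8], [9]. These approaches rely on estimating the moments of each regime accurately.

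A large network of inexpensive sensors may not allow this. A node may hold fewer samples than there are parameters, and each added node brings an unknown covariance matrix and two unknown variances. This is an incidental-parameter problem in the sense of Neyman and Scott [10]. We ask whether such a network can calibrate itself, and at what cost in accuracy.

The closest quantitative results concern regression with many weak instruments [11]–[14]. From that literature we borrow the use of products of independent residuals [11], [13] and the randomization of nuisance directions in the lower bound [14]. The two diversity terms in our rate parallel the asymptotic variance terms found there. In our problem, however, the valid instruments depend on the unknown vector, whose dimension may be almost as large as the total sample size. A gap between one and two samples per user was found for subspace recovery by Duchi, Feldman, Hu and Talwar [15]. Recent work on unknown heterogeneous output noise [16] assumes clean regressors. To our knowledge, the minimax error for the model of [1] with unknown variances has not been determined.

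Under the Gaussian model and the sample-size condition of Section II, our contributions are:

a) a self-calibrating LMS algorithm that attains the rate in the abstract when $T$ is polynomial in $NM$, and loses at most a factor $\log^2(1/\Delta)$ otherwise;

b) for $T\ge2$, a data-driven error bound that is valid without any diversity assumption;

c) a matching lower bound for all estimators, centralized or distributed; and

d) two ensembles of diverse networks with different parameters whose data have exactly the same distribution when $T=1$.

Section II formulates the problem and Section III presents the algorithm. Section IV analyzes its performance, Section V derives the lower bounds, and Section VI concludes.

*Notation:* All data are real and regressors are row vectors. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The canonical basis vectors are $e_j$. The wedge product is $x\wedge y=(xy^T-yx^T)/\sqrt2$. For real vectors, $|x\wedge y|=|x|\operatorname{dist}(y,\mathbb Rx)$. The positive constants $c,C$ may change from line to line. Unless a subscript says otherwise, they depend only on the number $\kappa$ in Assumption 1.

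## II. Problem Statement

Node $k\in\{1,\dots,N\}$ observes

$$
z_{k,i}=u_{k,i}+n_{k,i},\qquad d_k(i)=u_{k,i}w^o+v_k(i),\qquad i=1,\dots,T, \tag{1}
$$

where $w^o\in\mathbb R^M$. Let $L=NT$ denote the total number of samples.

**Assumption 1.** For known numbers $\kappa\ge4$ and $0<\sigma\le1$, and with $\lambda=1/\kappa$:

a) $u_{k,i}\sim\mathcal N(0,R_k)$, where $\lambda I\preceq R_k\preceq\kappa I$;

b) $n_{k,i}\sim\mathcal N(0,\sigma_{n,k}^2I)$ and $v_k(i)\sim\mathcal N(0,\sigma_{v,k}^2)$, where $\sigma_{n,k}^2,\sigma_{v,k}^2\in[0,\sigma^2]$;

c) all these variables are independent, and $1/2\le|w^o|\le2$.

The quantities $R_k,\sigma_{n,k}^2,\sigma_{v,k}^2$ are otherwise arbitrary and unknown. Define

$$
H_k=R_k+\sigma_{n,k}^2I,\qquad r_k=R_kw^o .
$$

Let $\bar R,\bar H,\bar r,\bar s$ be the network averages of $R_k,H_k,r_k,\sigma_{n,k}^2$. Compensating the pooled normal equations with a trial variance $t$ gives

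$$
w(t)=(\bar H-tI)^{-1}\bar r,\qquad 0\le t\le t_1:=\min\{\sigma^2,\lambda_{\min}(\bar H)-\lambda/2\}. \tag{2}
$$

Here $w(0)$ is the biased least-squares solution, $\bar s\in[0,t_1]$, and $w(\bar s)=w^o$. Every network that satisfies Assumption 1 and has the same $\bar H,\bar r$ has its parameter on this curve. With $a(t)=(\bar H-tI)^{-1}w^o$, we have

$$
w(t)=\bar Ra(t),\qquad w(t)-w^o=(t-\bar s)a(t). \tag{3}
$$

Individual nodes can discriminate between points of the curve. The correlation of the regressor with the residual at node $k$ is

$$
g_k(y)=\mathbb E\big[z_{k,i}^T(d_k(i)-z_{k,i}y)\big]=R_k(w^o-y)-\sigma_{n,k}^2y .
$$

Taking the wedge product with $y$ eliminates the unknown variance. By (3),

$$
F_k(t):=w(t)\wedge g_k(w(t))=-(t-\bar s)\,\bar Ra(t)\wedge R_ka(t). \tag{4}
$$

Thus node $k$ contradicts a wrong value of $t$ to the extent that $R_ka(t)$ and $\bar Ra(t)$ are not parallel. We define the **diversity** $\mathcal D$ of the network by

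$$
\mathcal D^2=\min_{0\le t\le t_1}\frac1N\sum_{k=1}^N
\frac{\operatorname{dist}^2\big(R_ka(t),\mathbb R\bar Ra(t)\big)}{|a(t)|^2}. \tag{5}
$$

**Remark 1.** Proportional input covariances, and white inputs in particular, give $\mathcal D=0$. Suppose instead that the eigenvalues and noise variances are fixed and the eigenbases of the $R_k$ are independent and uniformly distributed. Let $\bar V$ be the network average of the variance of the eigenvalues of $R_k$. Appendix A shows that

$$
\mathbb E\Big|\mathcal D^2-\frac{M}{M+2}\bar V\Big|\le\frac C{\sqrt N}. \tag{6}
$$

A large network with a fixed eigenvalue spread and unrelated orientations therefore has constant diversity in every dimension.

**Assumption 2.** We have $M,N\ge2$, $T\ge1$, $0<\Delta\le1/6$, and

$$
L\ge C_0M\log^2(L/\sigma),
$$

where $C_0$ is a sufficiently large constant depending on $\kappa$.

The minimax mean-square deviation (MSD) is

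$$
\eta^*=\inf_{\hat w}\ \sup_{\mathcal D\ge\Delta}\ \mathbb E|\hat w-w^o|^2 .
$$

The supremum is over networks satisfying Assumption 1. The infimum is over all estimators, possibly randomized, that use the complete data. We compare $\eta^*$ with

$$
\Psi=\frac{\sigma^2M}{L}+\min\Big\{\sigma^4,\ \frac{\sigma^2}{L\Delta^2}+\frac{\sigma^2M}{L(T-1)\Delta^4}\Big\}, \tag{7}
$$

where the minimum is $\sigma^4$ if $T=1$.

## III. Self-Calibrating LMS Algorithm

We estimate the curve (2), and then select the point at which the average of $|F_k(t)|^2$ appears smallest. This criterion is quartic in $w(t)$, so substituting one estimate of the curve in all four places would introduce a bias that grows with $M$. We substitute four independent estimates instead. The bias-compensated LMS recursion of [1] is well suited to this purpose, because its mean obeys the population recursion exactly. We run it on blocks of increasing size, a device familiar from stochastic optimization [17].

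Set

$$
\mu=\frac1{\kappa+1},\qquad \rho=1-\frac{\mu\lambda}8,\qquad J=\Big\lceil\frac{4\log(L/\sigma)}{\log(1/\rho)}\Big\rceil,
$$

$$
B_j=\Big\lceil\frac{1-\sqrt\rho}{64}\,L\Big(\rho^{(J-j)/2}+\frac1J\Big)\Big\rceil,\qquad j=1,\dots,J. \tag{8}
$$

Under Assumption 2, $\sum_jB_j\le L/16$.

---

**Algorithm 1: Self-Calibrating Bias-Compensated LMS**

*1) Allocation.*

- If $T\ge3$, every node is a test node and reserves two disjoint test sets of $\tau=\lfloor T/3\rfloor$ samples. Its other samples are for training.
- If $T=2$, choose $\lfloor N/2\rfloor$ test nodes uniformly at random, each with two test sets of size $\tau=1$. Every other node supplies one training sample.
- If $T=1$, all samples are for training.

There are at least $L/4$ training samples. Order them uniformly at random and take four disjoint sequences of blocks of sizes $B_1,\dots,B_J$.

*2) Adaptation.* On each sequence, start from $w_0(t)=0$ and compute

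$$
w_j(t)=w_{j-1}(t)+\mu\Big[\frac1{B_j}\sum_{(z,d)\in\text{block }j}z^T\big(d-zw_{j-1}(t)\big)+t\,w_{j-1}(t)\Big]. \tag{9}
$$

Denote the four final iterates by $w^{(1)}(t),\dots,w^{(4)}(t)$. If $T=1$, set $\hat t=0$ and go to step 4.

*3) Calibration.* Let $\hat g_k(y)$ and $\hat g_k'(y)$ be the averages of $z^T(d-zy)$ over the two test sets of node $k$. With $N'$ the number of test nodes, form

$$
\hat F_k=w^{(1)}\wedge\hat g_k(w^{(2)}),\qquad
\hat F_k'=w^{(3)}\wedge\hat g_k'(w^{(4)}),
$$

$$
\hat D(t)=\frac1{N'}\sum_{k\text{ test}}\operatorname{Tr}\big(\hat F_k(t)^T\hat F_k'(t)\big).
$$

Let $\hat t$ minimize $\hat D$ on $[0,\hat t_1]$, where

$$
\hat t_1=\max\big\{0,\min\{\sigma^2,\lambda_{\min}(\hat H)-3\lambda/4\}\big\},\qquad \hat H=\frac1L\sum_{k,i}z_{k,i}^Tz_{k,i}.
$$

*4) Output.* Let $\hat w$ be the projection of $w^{(1)}(\hat t)$ onto the ball of radius 2.

---

**Remark 2.** Each iterate is a polynomial in $t$ of degree less than $J$. All trial variances can therefore be processed together, with $O(MJ)$ operations per sample and a further $O(MJ^2)$ per test node. The criterion $\hat D$ is a scalar polynomial of degree less than $4J$. Apart from $\hat t_1$, the algorithm needs $O(J)$ exact network sums of $O(MJ)$ numbers, computed for example over a spanning tree. If $\sigma^2\le\lambda/2$, then $t_1=\sigma^2$ is known and can replace $\hat t_1$. No $M\times M$ matrix is then needed, since inner products of wedge products reduce to inner products of vectors.

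## IV. Performance Analysis

We use three standard facts.

**(F1)** Martingale differences satisfy $\|\sum_iX_i\|_4^2\le C\sum_i\|X_i\|_4^2$. This follows from the inequalities of Burkholder [18] and Minkowski.

**(F2)** For a convex function of a sum of vectors drawn from a finite population, the expectation without replacement is at most the expectation with replacement [19], [20].

**(F3)** If a random function is holomorphic near the closed unit disc and has $L^p$ norm at most $m$ at each point of the circle, each of its Taylor coefficients has $L^p$ norm at most $m$. This follows from Cauchy's formula.

To control all trial variances simultaneously, we let $t$ range over the complex disc

$$
\mathbb D=\{|t|\le t_*\},\qquad t_*=\min\{2\sigma,\lambda_{\min}(\bar H)-\lambda/4\}.
$$

Then $c\sigma\le t_*\le2\sigma$ and $t_1\le qt_*$, where $q=1-\mu\lambda/4<1$. On $\mathbb D$ we have $w(t)-w^o=\sum_{l\ge0}p_lt^l$, with $p_0=-\bar s\bar H^{-1}w^o$ and $p_l=\bar H^{-l-1}\bar r$ for $l\ge1$. Summing the geometric series gives

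$$
\sum_{l\ge0}|p_l|t_*^l\le C\sigma. \tag{10}
$$

Let $H_{(j)}$ and $s_{(j)}$ be the averages of $H_k$ and $\sigma_{n,k}^2$ over the samples of block $j$. They depend only on the allocation. Define the events

$$
\mathcal G=\{\|H_{(j)}-\bar H\|\le\lambda/8\text{ for all }4J\text{ blocks}\},\qquad
\mathcal G'=\{\|\hat H-\bar H\|\le\lambda/4\}.
$$

Each block is a uniform sample without replacement from a population in which all nodes are equally represented, and $B_j\ge cL/J$. Take a $1/4$-net of the unit sphere with at most $9^M$ points. Apply Hoeffding's inequality to the quadratic forms of $H_{(j)}$, and Bernstein's inequality to those of $\hat H$ [21]. By Assumption 2,

$$
1-\mathbb P(\mathcal G\cap\mathcal G')\le CJ9^Me^{-cL/J}\le\sigma^2/L^2. \tag{11}
$$

On $\mathcal G'$ we have $\bar s\le\hat t_1\le t_1$. On $\mathcal G$, the matrices $A_j(t)=I-\mu(H_{(j)}-tI)$ satisfy

$$
\|A_j(t)\|\le1-\mu\lambda_{\min}(H_{(j)})+\mu t_*\le\rho,\qquad t\in\mathbb D. \tag{12}
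$$

### A. Mean Behavior

Let $m_j(t)$ be the mean of $w_j(t)$ given the allocation. Since the blocks are disjoint, (9) yields

$$
m_j-w(t)=A_j\big(m_{j-1}-w(t)\big)-\mu\chi_j(t),
$$

$$
\chi_j(t)=(H_{(j)}-\bar H)(w(t)-w^o)+(s_{(j)}-\bar s)w^o .
$$

By (10), $|\chi_j|\le C\sigma$. Hence, on $\mathcal G$,

$$
|m_j(t)-w^o|\le C(\rho^j+\sigma),\qquad t\in\mathbb D. \tag{13}
$$

For a fixed vector $p$, (F2) and the fourth moment of a sum of bounded independent vectors give $\|(H_{(j)}-\bar H)p\|_4\le C|p|/\sqrt{B_j}$. Likewise $\|s_{(j)}-\bar s\|_4\le C\sigma^2/\sqrt{B_j}$. Applying this to each term in (10), we obtain

$$
\Big\|\sup_{\mathbb D}|\chi_j|\Big\|_4\le C\sigma/\sqrt{B_j}.
$$

Let $b$ be the largest value of $\sup_{\mathbb D}|m_J(t)-w(t)|$ among the four runs. By (8), (12) and $\rho^J\le(\sigma/L)^4$,

$$
\|b1_{\mathcal G}\|_4\le C\rho^J+C\sigma\sum_j\frac{\rho^{J-j}}{\sqrt{B_j}}\le\frac{C\sigma}{\sqrt L}.
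$$

The quantity $\gamma=L^{-1/2}+b/\sigma$ depends only on the allocation, and

$$
\mathbb E[\gamma^41_{\mathcal G}]\le C/L^2. \tag{14}
$$

This bound does not involve $M$.

### B. Mean-Square Behavior

From here through (22), we condition on an allocation in $\mathcal G$. Fix $t\in\mathbb D$ and put $\varepsilon_j=w_j-m_j$. Then

$$
\varepsilon_j=A_j\varepsilon_{j-1}+\mu\nu_j,
$$

where $\nu_j$ is the block average in (9) minus its mean given the earlier blocks. Since $d-zy=u(w^o-y)-ny+v$, Gaussian moment bounds give, for fixed complex vectors $x,y$,

$$
\|(zx)(d-zy)\|_4\le C|x|\,(\sigma+|y-w^o|). \tag{15}
$$

Let $\omega_j=\sup_{|x|=1}\|x^T\varepsilon_j\|_4^2$, so that $\|\varepsilon_j\|_4^2\le M\omega_j$. Apply (F1) within each block and then across blocks. With (13) and (15), this gives

$$
\omega_j\le\Omega_j:=C\sum_{i\le j}\rho^{2(j-i)}\,\frac{\sigma^2+\rho^{2i}+M\omega_{i-1}}{B_i}.
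$$

Assumption 2 ensures that $CM/B_j\le\rho-\rho^2$. Therefore

$$
\Omega_j\le\rho\,\Omega_{j-1}+C(\sigma^2+\rho^{2j})/B_j,
$$

and (8) gives $\Omega_J\le C(\sigma^2+\rho^{J/2})/L\le C\sigma^2/L$. We have shown that

$$
\sup_{|x|=1}\|x^T\varepsilon_J(t)\|_4\le\frac{C\sigma}{\sqrt L},\qquad
\|\varepsilon_J(t)\|_4\le C\sigma\sqrt{\frac ML}. \tag{16}
$$

Applying (F3) in the variable $t/t_*$ and summing against $q^l$ yields

$$
\Big\|\sup_{0\le t\le t_1}|w^{(1)}(t)-w(t)|\Big\|_2\le C\sigma\Big(\gamma+\sqrt{M/L}\Big). \tag{17}
$$

### C. Accuracy of the Calibration Criterion

Let $T\ge2$. For arrays of matrices indexed by the test nodes, define

$$
\langle\Phi,\Phi'\rangle=\frac1{N'}\sum_k\operatorname{Tr}(\Phi_k^T\Phi_k'),\qquad |\Phi|^2=\frac1{N'}\sum_k|\Phi_k|^2 .
$$

The pairing is bilinear also for complex arrays. Put

$$
E=(\hat F-F)/\sigma,\qquad E'=(\hat F'-F)/\sigma .
$$

These two random functions are holomorphic near $\mathbb D$. They are independent, because they use disjoint samples. With superscripts indicating the run,

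$$
\begin{aligned}
\sigma E_k={}&\big[m_J^{(1)}\wedge g_k(m_J^{(2)})-F_k\big]+\varepsilon_J^{(1)}\wedge g_k(m_J^{(2)})\\
&-w^{(1)}\wedge H_k\varepsilon_J^{(2)}+w^{(1)}\wedge(\hat g_k-g_k)(w^{(2)}).
\end{aligned}
$$

By (13) and (16), $\|w^{(1)}\|_4\le C$ and $\|w^{(2)}-w^o\|_4\le C\sigma$. Pair each of the four terms with a fixed array $\Phi$ of norm one.

- The first contributes at most $Cb$.
- The second is a linear functional of $\varepsilon_J^{(1)}$ of norm at most $C$. By (16), its $L^4$ norm is at most $C\sigma/\sqrt L$.
- Given $w^{(1)}$, the third is a linear functional of $\varepsilon_J^{(2)}$ of norm at most $C|w^{(1)}|$. The same bound applies.
- Given $w^{(1)}$ and $w^{(2)}$, the fourth is an average of $N'\tau\ge cL$ independent centered variables. By (F1) and (15), its conditional $L^4$ norm is at most $C|w^{(1)}|(\sigma+|w^{(2)}-w^o|)/\sqrt L$.

The four arrays themselves have $L^2$ norms at most $Cb$, $C\sigma\sqrt{M/L}$, $C\sigma\sqrt{M/L}$ and $C\sigma\sqrt{M/\tau}$, respectively. Hence, for every $t\in\mathbb D$,

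$$
\|\langle\Phi,E(t)\rangle\|_4\le C\gamma|\Phi|,\qquad
\|E(t)\|_2\le C\big(\gamma+\sqrt{M/T}\big). \tag{18}
$$

The same bounds hold for $E'$. Conditioning on $E'$ gives

$$
\|\langle E(t),E'(t)\rangle\|_2\le C\gamma\big(\gamma+\sqrt{M/T}\big). \tag{19}
$$

Thus the two error arrays may be large when $T<M$, but they are nearly orthogonal to each other and to any fixed array.

### D. Mean-Square Deviation

We center the disc at the true variance by the change of variable

$$
\zeta=\frac{t_*(t-\bar s)}{t_*^2-\bar st}.
$$

This maps $\mathbb D$ onto the unit disc and $[0,t_1]$ into $[-q,q]$. On the latter interval,

$$
c\sigma|\zeta|\le|t-\bar s|\le C\sigma|\zeta| .
$$

By (4), $F/\sigma$ is bounded by $C$ on the disc and vanishes at $\zeta=0$. We can therefore write

$$
F/\sigma=\zeta G(\zeta),\qquad G(\zeta)=\sum_{j\ge0}G_j\zeta^j,
$$

with real arrays $G_j$ satisfying $|G_j|\le C$.

If $T\ge3$ and $\mathcal D\ge\Delta$, then (4), (5) and the bounds $|a(t)|,|\bar Ra(t)|\ge c$ imply

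$$
|G(\zeta)|\ge c\Delta\qquad\text{for }t\in[0,t_1]. \tag{20}
$$

If $T=2$, (20) holds except on a set of allocations of probability at most $C/(N\Delta^4)$. To see this, note that the functions $|\bar Ra(t)\wedge R_ka(t)|^2$ and their derivatives are bounded by $C$ on $[0,t_1]$. Let $X(t)$ be their average over the test nodes minus their network average. Then

$$
\Big\|\sup_t|X(t)|\Big\|_2\le\|X(0)\|_2+\int_0^{t_1}\|X'(t)\|_2\,dt\le C/\sqrt N,
$$

where the norms are over the allocation. The network average is at least $c\Delta^2$, so Chebyshev's inequality gives the claim.

We now bound the two random terms in

$$
\frac{\hat D(t)-\hat D(\bar s)}{\sigma^2}
=\zeta^2|G|^2+\zeta\langle G,E+E'\rangle+Q(\zeta)-Q(0), \tag{21}
$$

where $Q=\langle E,E'\rangle=\sum_lQ_l\zeta^l$. For $|\zeta|\le q$,

$$
|Q(\zeta)-Q(0)|\le|\zeta|W,\qquad W=\sum_{l\ge1}q^{l-1}|Q_l| .
$$

By (19) and (F3), $\|W\|_2\le C\gamma(\gamma+\sqrt{M/T})$.

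For the linear term, orthonormalize $G_0,G_1,\dots$ in this order to obtain $\Phi_0,\Phi_1,\dots$, setting $\Phi_j=0$ if $G_j$ lies in the span of its predecessors. Since $\Phi_j$ is orthogonal to $G_0,\dots,G_{j-1}$,

$$
|\langle G(\zeta),\Phi_j\rangle|\le\min\{|G(\zeta)|,C|\zeta|^j\},\qquad|\zeta|\le q .
$$

Let $Z_j=\sup_{|\zeta|\le q}|\langle\Phi_j,E+E'\rangle|$. By (18) and (F3), $\|Z_j\|_4\le C\gamma$. Suppose that (20) holds, $t\in[0,t_1]$, and $|\zeta|\le r\le q$. Expanding $G$ in the $\Phi_j$ gives

$$
|\langle G,E+E'\rangle|\le|G|\,U(r),\qquad U(r)=\sum_j\min\{1,Cr^j/\Delta\}Z_j,
$$

$$
\|U(r)\|_4\le C\gamma\Big(1+\frac{\log(1/\Delta)}{\log(1/r)}\Big).
$$

On $\mathcal G'$ the search interval contains $\bar s$, so (21) is nonpositive at $\hat t$. Let $\hat\zeta$ correspond to $\hat t$. Dividing by $|\hat\zeta||G|^2$, we obtain

$$
|\hat\zeta|\le C\Big(\frac{U(r)}\Delta+\frac W{\Delta^2}\Big)\qquad\text{whenever }|\hat\zeta|\le r\le q. \tag{22}
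$$

We now average over the allocation. Write $\mathbb E_0$ for expectation restricted to the event on which $\mathcal G$, $\mathcal G'$ and (20) hold. By (14), $\mathbb E_0W^2\le CM/(LT)$. Taking $r=q$ in (22) gives

$$
\mathbb E_0\hat\zeta^2\le C\Big(\frac{\log^2(1/\Delta)}{L\Delta^2}+\frac M{LT\Delta^4}\Big). \tag{23}
$$

The logarithm can be removed if, for some $K\ge1$,

$$
T\le(MN)^K\qquad\text{or}\qquad\Delta\ge L^{-1/3}. \tag{24}
$$

Set $\epsilon=2/(K+1)$ and $r_0=\min\{q,\Delta^{\epsilon/3}\}$. If $|\hat\zeta|\le r_0$, use (22) with $r=r_0$. Otherwise use it with $r=q$, and when its first term is the larger, use $\hat\zeta^2\le\hat\zeta^4/r_0^2$. In every case,

$$
\hat\zeta^2\le C\Big(\frac{U(r_0)^2}{\Delta^2}+\frac{W^2}{\Delta^4}+\frac{U(q)^4}{r_0^2\Delta^4}\Big).
$$

Since $r_0^{-2}\log^4(1/\Delta)\le C_K\Delta^{-\epsilon}$, it follows that

$$
\mathbb E_0\hat\zeta^2\le C_K\Big(\frac1{L\Delta^2}+\frac{MN}{L^2\Delta^4}+\frac{\Delta^{-\epsilon}}{L^2\Delta^4}\Big). \tag{25}
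$$

If $\Delta\ge L^{-1/3}$, the third term is at most the first. If $T\le(MN)^K$ and $\Delta\ge L^{-1/2}$, then $\Delta^{-\epsilon}\le MN$, and the third term is at most the second. If $\Delta<L^{-1/2}$, the minimum in (7) equals $\sigma^4$, and the trivial bound $|\hat t-\bar s|\le\sigma^2$ suffices.

It remains to collect the errors. On $\mathcal G\cap\mathcal G'$, (3) gives

$$
|\hat w-w^o|\le\sup_{0\le t\le t_1}|w^{(1)}(t)-w(t)|+4\kappa|\hat t-\bar s|. \tag{26}
$$

By (14) and (17), the first term has mean square at most $C\sigma^2M/L$. The second is always at most $C\sigma^2$, which settles the case $T=1$. For $T\ge2$ it is also at most $C\sigma|\hat\zeta|$, so (23) and (25) apply. Failure of (20) for $T=2$ contributes at most $C\sigma^4\min\{1,1/(N\Delta^4)\}\le C\Psi$. Finally, by (11), the complement of $\mathcal G\cap\mathcal G'$ contributes at most $16\sigma^2/L^2$. We have proved the following result.

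**Theorem 1.** *Under Assumptions 1 and 2, for every network with $\mathcal D\ge\Delta$, Algorithm 1 satisfies*

$$
\mathbb E|\hat w-w^o|^2\le C\Psi\log^2(1/\Delta).
$$

*If (24) also holds, then $\mathbb E|\hat w-w^o|^2\le C_K\Psi$. The algorithm uses neither $\Delta$ nor $K$.*

**Remark 3.** Gaussianity was used only in (11) and (15). Theorem 1 therefore also holds for independent zero-mean inputs and noises whose linear forms have sub-Gaussian norm at most a fixed multiple of their standard deviation. The constants then depend on that multiple. Independent uniform quantization noise is an example.

### E. A Data-Driven Error Bound

Since $\mathcal D$ is unknown, it is useful to know from the data whether calibration has succeeded. Let $T\ge2$, and make no assumption on $\mathcal D$. For $f=F/\sigma$ and $t\in[0,t_1]$, we have

$$
|\langle f,\Phi_j\rangle|\le\min\{|f|,Cq^j\}\le(|f|+L^{-1/2})\min\{1,C\sqrt L\,q^j\}.
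$$

Put $U'=\sum_j\min\{1,C\sqrt L\,q^j\}Z_j$. Then $\|U'1_{\mathcal G}\|_2\le C\log L/\sqrt L$, and

$$
|\langle f,E+E'\rangle|\le\tfrac12|f|^2+U'^2+\frac1{2L}.
$$

For $\delta\in(0,1)$ and a sufficiently large constant $C_\delta$, define

$$
P(t,t')=C_\delta\Big(\frac{\sigma^2\log^2L}L+\sigma\sqrt{\frac M{LT}}\,|t-t'|\Big).
$$

By (11), (17), (21) and Markov's inequality, the following hold together with probability at least $1-\delta/2-L^{-2}$. The event $\mathcal G\cap\mathcal G'$ occurs, the supremum in (26) is at most $C_\delta\sigma\sqrt{M/L}$, and

$$
\hat D(t)-\hat D(\bar s)\ge\tfrac12|F(t)|^2-P(t,\bar s),\qquad0\le t\le t_1. \tag{27}
$$

Now define from the data

$$
\mathcal T=\{t\in[0,\hat t_1]:\hat D(t)\le\hat D(t')+P(t,t')\text{ for all }t'\in[0,\hat t_1]\},
$$

$$
\vartheta=4\kappa\operatorname{diam}\mathcal T+C_\delta\sigma\sqrt{M/L}.
$$

The set $\mathcal T$ contains $\hat t$, and by (27) it contains $\bar s$. Hence (26) gives $|\hat w-w^o|\le\vartheta$.

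Moreover, every $t\in\mathcal T$ satisfies $|F(t)|^2\le4P(t,\bar s)$. If (20) holds, then $|F(t)|\ge c\Delta|t-\bar s|$. Solving the resulting quadratic inequality, and using $\operatorname{diam}\mathcal T\le\sigma^2$, gives $\vartheta^2\le C_\delta'\Psi\log^2L$. For $T=2$, (20) fails with probability at most $\delta/2$ unless $N\Delta^4\le C/\delta$. In the latter case $\Psi\ge c_\delta\sigma^4$, and the bound $\operatorname{diam}\mathcal T\le\sigma^2$ suffices. We summarize as follows.

**Theorem 2.** *Let Assumptions 1 and 2 hold and $T\ge2$. For every network, including those with $\mathcal D=0$,*

$$
\mathbb P(|\hat w-w^o|\le\vartheta)\ge1-\delta-L^{-2}.
$$

*If $\mathcal D\ge\Delta$, then $\vartheta^2\le C_\delta'\Psi\log^2L$ with probability at least $1-\delta-L^{-2}$.*

## V. Performance Limits

We now show that every term of (7) is necessary.

### A. Known Noise Variances

Arrange the nodes in pairs with covariances $I\pm\frac13(e_1e_2^T+e_2e_1^T)$, and give an unpaired node the covariance $I$. Set $\sigma_{n,k}=0$ and $\sigma_{v,k}=\sigma$. Then $\bar R=I$, so $a(t)$ is parallel to $w^o$. At $w^o=e_1$ we have $\mathcal D\ge\frac13\sqrt{2/3}>1/4$. Near this point, $\mathcal D$ is Lipschitz in $w^o$ with an absolute constant. By Assumption 2, all the parameters

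$$
w^o=e_1+\frac\sigma{2\sqrt L}\,x,\qquad x\in\{-1,1\}^M,
$$

therefore give admissible networks with $\mathcal D\ge1/6$.

Changing one sign of $x$ changes the data distribution by Kullback–Leibler divergence $1/2$, hence by total variation at most $1/2$. Under a uniform prior, each sign is thus misjudged with probability at least $1/4$. Summing over coordinates, as in Assouad's method [22], gives

$$
\eta^*\ge\frac{\sigma^2M}{16L}. \tag{28}
$$

### B. The Cost of Unknown Noise Variances

Let $w^o=\beta e_1$ with $1\le\beta\le1+\sigma^2/2$, and put $m=M-1$. At every node set

$$
\sigma_n^2=1+\frac{\sigma^2}2-\frac1\beta,\qquad\sigma_v^2=1+\frac{\sigma^2}2-\beta .
$$

Both variances lie in $[0,\sigma^2]$. For $h\in\mathbb R^m$, define

$$
R(h)=\begin{bmatrix}1/\beta&h^T/\nu\\ h/\nu&(2-\sigma_n^2)I+hh^T\end{bmatrix},\qquad
\nu^2=\frac{(1+\beta)^2}{4+\sigma^2}+\frac{(\beta-1)^2}{\sigma^2}\in\Big[\frac45,\frac32\Big].
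$$

Independently for each pair of nodes, draw $h$ uniformly from $\{\pm2\Delta/\sqrt m\}^m$ and assign the covariances $R(h)$ and $R(-h)$. An unpaired node receives $R(0)$.

Since $|h|=2\Delta\le1/3$, all eigenvalues lie in $[1/4,4]$. The matrix $\bar R$ is block diagonal, so $a(t)$ is parallel to $e_1$ and

$$
\mathcal D\ge\sqrt{2/3}\;2\Delta/\nu\ge\Delta .
$$

Every network in this ensemble is therefore admissible.

Split a sample into $p=(z_1,d)^T$ and $y=(z_2,\dots,z_M)^T$. The covariance of $p$ is

$$
\Sigma=\begin{bmatrix}1+\sigma^2/2&1\\1&1+\sigma^2/2\end{bmatrix},
$$

which depends on neither $\beta$ nor $h$. Also $\mathbb E[yp^T]=h\,(1,\beta)/\nu$ and $\mathbb E[yy^T]=2I+hh^T$. With $\tilde p=\Sigma^{-1/2}p$, it follows that

$$
y=h\,(x_\phi^T\tilde p)+\sqrt2\,\xi,\qquad x_\phi=\Sigma^{-1/2}(1,\beta)^T/\nu, \tag{29}
$$

where $\tilde p$ and $\xi$ are independent standard Gaussian vectors. In the eigenbasis of $\Sigma$, $x_\phi=(\cos\phi,\sin\phi)^T$, with

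$$
0\le\phi\le\tan\phi=\frac{(\beta-1)\sqrt{4+\sigma^2}}{\sigma(1+\beta)}\le\frac{2(\beta-1)}\sigma .
$$

The data distribution thus depends on $\beta$ only through the angle $\phi$. Appendix B shows that, after averaging over the vectors $h$, its Fisher information about $\phi$ is at most

$$
\mathcal I=2L\Delta^2\min\{1,\,40T\Delta^2/m\}. \tag{30}
$$

By the Cauchy–Schwarz inequality, the derivative of the density has $L^1$ norm at most $\sqrt{\mathcal I}$. The distributions at angles $0$ and $\phi$ are therefore within total variation $\phi\sqrt{\mathcal I}/2$.

Choose $\beta-1=\min\{\sigma^2/2,\ \sigma/(2\sqrt{\mathcal I})\}$, so that this distance is at most $1/2$. Under one of the two ensembles, any estimator then errs by at least $(\beta-1)/2$ with probability at least $1/4$. Consequently,

$$
\eta^*\ge\frac{(\beta-1)^2}{16}\ge c\min\Big\{\sigma^4,\ \frac{\sigma^2}{L\Delta^2}+\frac{\sigma^2M}{LT\Delta^4}\Big\}. \tag{31}
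$$

For $T\ge2$, (28) and (31) give $\eta^*\ge c\Psi$.

### C. One Sample per Node

For $T=1$ we use an exact symmetry. A single sample of a randomly oriented colored Gaussian input has the same distribution as a white Gaussian input of random power.

Let $S$ be a symmetric matrix with a uniformly distributed eigenbasis and eigenvalues $\pm1$, divided as evenly as possible. Let $\alpha,\alpha'$ be independent copies of $S_{11}$, independent of $S$. Rotation invariance gives, for each fixed vector $x$,

$$
x^TSx\ \overset{d}{=}\ |x|^2\alpha. \tag{32}
$$

Put $\beta=1+\sigma^2/4$, and draw the nodes independently from one of the following two ensembles.

| | Ensemble 0 | Ensemble 1 |
|---|---|---|
| $w^o$ | $e_1$ | $\beta e_1$ |
| $R_k$ | $(1+\alpha'/3)I+S/3$ | $[(1+\alpha/3)I+S/3]/\beta$ |
| $\sigma_{n,k}^2$ | $\sigma^2/2-(1-1/\beta)\alpha'/3$ | $\sigma^2/2+(1-1/\beta)(1+\alpha/3)$ |
| $\sigma_{v,k}^2$ | $\sigma^2/2+(\beta-1)\alpha'/3$ | $\sigma^2/2-(\beta-1)(1+\alpha/3)$ |

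Since $|\alpha|,|\alpha'|\le1$, Assumption 1 always holds. Apply (6) conditionally on the scalars $\alpha,\alpha'$ of all nodes. In both ensembles,

$$
\frac M{M+2}\bar V\ge\frac1{18\beta^2}\ge\frac8{225}>\frac1{36}.
$$

Because $N=L$ is large by Assumption 2, each ensemble satisfies $\mathcal D\ge1/6$ with probability at least $3/4$.

Fix $x\in\mathbb R^M$ and $x_0\in\mathbb R$, and write $Q_\beta=|x+x_0\beta e_1|^2/\beta$. Expanding the square gives

$$
Q_1=Q_\beta+(1-1/\beta)|x|^2-(\beta-1)x_0^2. \tag{33}
$$

Given the parameters of a node, $zx+dx_0$ is a zero-mean Gaussian variable with variance

$$
(x+x_0w^o)^TR_k(x+x_0w^o)+\sigma_{n,k}^2|x|^2+\sigma_{v,k}^2x_0^2 .
$$

By (32) and (33), in **both** ensembles this variance is distributed as

$$
\Big(1+\frac\alpha3\Big)Q_1+\frac{\alpha'}3Q_\beta+\frac{\sigma^2}2\big(|x|^2+x_0^2\big).
$$

The characteristic functions of $(z,d)$ therefore agree at every point. Since the nodes are independent and $T=1$, the complete data sets have the same distribution.

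The two parameters differ by $\sigma^2/4$. Under one of the ensembles, any estimator must therefore err by at least $\sigma^2/8$ with probability at least $1/2$. Discarding the networks with $\mathcal D<1/6$ costs probability at most $1/4$, so

$$
\eta^*\ge\sigma^4/256\qquad(T=1). \tag{34}
$$

Combining (28), (31) and (34) with Theorem 1 gives our main result.

**Theorem 3.** *Under Assumptions 1 and 2,*

$$
c\,\Psi\le\eta^*\le C\,\Psi\log^2(1/\Delta).
$$

*If, in addition, $T\le(MN)^K$ or $\Delta\ge(NT)^{-1/3}$, then*

$$
\eta^*\asymp\frac{\sigma^2M}{NT}+\min\Big\{\sigma^4,\ \frac{\sigma^2}{NT\Delta^2}+\frac{\sigma^2M}{NT(T-1)\Delta^4}\Big\},
$$

*with constants depending only on $\kappa$ and $K$. Algorithm 1 attains the upper bounds.*

**Remark 4.** With known variances the minimax MSD is of order $\sigma^2M/L$, by (28) and by the analysis of (9) at $t=\bar s$. For $T\ge2$ and under (24), self-calibration therefore costs only a constant factor as soon as

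$$
\Delta^2\ge c\max\{1/M,\ 1/\sqrt T\}.
$$

Much less diversity is needed for consistency alone. Under the same conditions, with $\sigma$ fixed and $L\to\infty$, the minimax MSD tends to zero if and only if $\Delta^2T\sqrt{N/M}\to\infty$.

## VI. Conclusion

We characterized the minimax error of an uncalibrated network with independent Gaussian data, white input noise and well-conditioned inputs. Diversity among the input covariances can replace knowledge of the noise variances, even when no node has enough data to estimate its own statistics. Two samples per node are necessary for this in the worst case, and they suffice. Bias-compensated LMS recursions combined with a scalar search attain the optimal rate.

The upper and lower bounds may differ by $\log^2(1/\Delta)$ when $T$ is superpolynomial in $MN$ and $\Delta<(NT)^{-1/3}$. We have not closed this gap, and we have not analyzed the replacement of exact network sums by single-hop diffusion.

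## Appendix A: Computation of the Diversity for Random Orientations

Let $\bar\lambda=\operatorname{Tr}(\bar R)/M$, $\bar w=w^o/|w^o|$ and $\varpi=|(\bar R-\bar\lambda I)\bar w|$. The vector inside the last norm is an average of bounded independent centered vectors, so $\mathbb E\varpi^2\le C/N$.

For $t\in[0,t_1]$ and $x=t-\bar s$, we have $\bar R-xI\succeq\lambda I/2$, and hence $\bar\lambda-x\ge\lambda/2$. Moreover,

$$
a(t)-\frac{w^o}{\bar\lambda-x}=\frac{(\bar R-xI)^{-1}(\bar\lambda I-\bar R)w^o}{\bar\lambda-x}.
$$

After normalization, both $a(t)$ and $\bar Ra(t)$ are therefore within $C\varpi$ of $\bar w$, uniformly in $t$. It follows that

$$
\Big|\mathcal D^2-\frac1N\sum_k\big(|R_k\bar w|^2-(\bar w^TR_k\bar w)^2\big)\Big|\le C\varpi .
$$

The summands are bounded and independent. Let $\ell_1,\ell_2$ be the mean and the mean square of the eigenvalues of $R_k$. The moments of a uniform unit vector give

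$$
\mathbb E|R_k\bar w|^2=\ell_2,\qquad\mathbb E(\bar w^TR_k\bar w)^2=\frac{M\ell_1^2+2\ell_2}{M+2}.
$$

The difference is $M(\ell_2-\ell_1^2)/(M+2)$, and (6) follows.

## Appendix B: Computation of the Fisher Information

An unpaired node carries no information about $\phi$. In a pair, reverse the sign of $y$ at the second node. This gives $2T$ samples from (29) with a common $h$.

Stack the rows $\tilde p^T$ into a $2T\times2$ matrix $\tilde P$. Put $v=\tilde Px_\phi$, $\dot v=\partial v/\partial\phi$ and $\alpha_0=2\Delta^2/m$. Given $\tilde P$, the $m$ coordinate sequences of $y/\sqrt2$ are independent. Each is a vector $Y\in\mathbb R^{2T}$ drawn from an equal mixture of $\mathcal N(\pm\sqrt{\alpha_0}\,v,I)$. Its density relative to the standard Gaussian is

$$
e^{-\alpha_0|v|^2/2}\cosh(\sqrt{\alpha_0}\,v^TY),
$$

so its score is

$$
\sqrt{\alpha_0}\,\dot v^T\Xi,\qquad\Xi=\tanh(\sqrt{\alpha_0}\,v^TY)\,Y-\sqrt{\alpha_0}\,v .
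$$

Since $x_\phi$ and its derivative are orthonormal, $\dot v$ is standard Gaussian and independent of $(v,Y)$. The score therefore has second moment $\alpha_0\mathbb E|\Xi|^2$.

Condition on $v$, and set $\theta=\sqrt{\alpha_0}\,|v|$ and $Y_0=v^TY/|v|$. Each of the $2T-1$ components of $\Xi$ orthogonal to $v$ has second moment

$$
\mathbb E\tanh^2(\theta Y_0)\le\min\{1,\theta^2(1+\theta^2)\}\le\min\{1,2\theta^2\}.
$$

The component along $v$ is $Y_0\tanh(\theta Y_0)-\theta$. If $\varsigma$ is the hidden sign, this component is the conditional expectation, given $Y_0$, of the standard Gaussian variable $\varsigma Y_0-\theta$. It therefore has mean zero and variance at most one. For $\theta\le1$, its variance is also at most $\theta^2\mathbb EY_0^4\le10\theta^2$.

Since $\mathbb E\theta^2=2T\alpha_0$, we obtain

$$
\mathbb E|\Xi|^2\le2T\min\{1,20T\alpha_0\}.
$$

The distribution of the matrices $\tilde P$ does not depend on $\phi$, and the scores are independent and centered given these matrices. Summing over $m$ coordinates and at most $N/2$ pairs yields (30).
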